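# The Price of Nested Knowledge and ε-Common Knowledge over Asynchronous Links

Claude

*Autonomous unpublished manuscript*

**Abstract:** When messages can be lost or delayed without bound, communication can raise a group to any finite level of nested knowledge, but not to common knowledge. We determine exactly what each level costs, for deterministic protocols in any known network with symmetric link costs, and for any group of at least two processors, with the other processors free to help. If each member holds one conjunct of a fact $\varphi$, then attaining $E^k\varphi$ costs $2\sigma+(k-1)\lambda$. Here $\sigma$ is the cost of a minimum Steiner tree for the group, and $\lambda$ is the least cost of 2-edge-connecting the group when links may be repeated and one extra edge is free. We also show that Halpern and Moses's theorem on the unattainability of $\epsilon$-common knowledge over asynchronous channels is false as stated. Messages can bring $\epsilon$-common knowledge forward in time, at a price of $\lambda$ for each further $\epsilon$ time units. We prove a replacement for the theorem that is tight to within one $\epsilon$ in every such network.

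## 1 Introduction

Halpern and Moses [HM90] proposed that communication be understood as moving a group up a hierarchy of states of knowledge. A fact starts out distributed among the members. Then someone knows it, then everyone does, then everyone knows that everyone does, and so on. They proved that unreliable or asynchronous communication never reaches the top of this hierarchy, common knowledge. In the case of two generals, they observed that a delivered message gains at most one level.

In a larger network, the cost of a level is much less clear. One message can announce that a level has been reached while also serving as an acknowledgement for the next. Many messages can travel at once. Processors outside the group can merge and copy what passes through them, so there need not be any one place where a level is first completed. In this paper we find the exact cost.

We consider deterministic protocols in a known network. Each link has a positive cost per message, the same in both directions, and messages may be delayed arbitrarily or lost. Call a multiset of links a *sweep* for a group $G$ if adding one edge to it puts all of $G$ in one 2-edge-connected component. We show that an optimal protocol for $k$ levels of knowledge consists of a collecting tree, $k-1$ sweeps, and an announcing tree. No protocol does better in even a single run, even with perfect clocks and messages of unlimited length.

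The main step is an inequality about acyclic graphs. If every node of one set can reach every node of another, then the graph costs at least as much as two Steiner trees, one for each set, that meet at a node. This holds although the graph need not contain two such trees disjointly.

The same quantity governs approximately simultaneous action. Theorem 11 of [HM90] asserts that, with unbounded delivery times, $\epsilon$-common knowledge cannot hold at a given time unless it would have held at that time without communication. (We use the numbering of the arXiv version.) We give a counterexample that uses one message. What is true is that communication can only *move* $\epsilon$-common knowledge in time, and that each further $\epsilon$ costs one sweep.

The closest earlier work concerns gossip. For one level of knowledge among all $n$ processors, Harary and Schwenk [HS74] showed that $2n-2$ one-way messages are optimal, and Wolfson and Segall [WS91] obtained twice the minimum spanning tree when links have costs. Cooper, Herzig, Maffre, Maris and Régnier [CHM+16] proved that $k$ levels require at least $(k+1)(n-1)$ one-way messages, and that this many suffice in a network with a Hamiltonian path. For undirected networks, these results are special cases of our formula. Gossip between subsets of a network has been studied for one level and unit-cost two-way calls [RL88, KMMS22]. We also use two known ideas: the connection between nested knowledge and message chains, due to Chandy and Misra [CM86], and counters that differ by at most one, which Varghese and Lynch [VL96] used for randomized coordinated attack. The relation between timing constraints and nested knowledge is developed further in [GM13].

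We begin in Section 2 with a puzzle. Section 3 gives the model, and Section 4 reduces knowledge to message chains. Section 5 introduces sweeps, and Section 6 proves the combinatorial lower bound. Section 7 determines the cost of nested knowledge. Sections 8 and 9 apply the result to the puzzle and to $\epsilon$-common knowledge. Section 10 concludes.

## 2 The impatient generals

Consider the following variant of Gray's coordinated attack problem [Gra78].

> Two generals with synchronized watches have orders to attack at 4 o'clock. They will win if they attack within an hour of each other. At midnight, General $A$ may receive news that makes an earlier attack desirable. If there is no news, both must keep to their orders. They have a messenger, who may take arbitrarily long. Is he of any use?

Without the messenger, $B$ must attack at 4, so nobody can attack before 3. It may seem that the messenger changes nothing, since a sender can never count on his arrival.

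But suppose that $A$, given news, dispatches the messenger and attacks at 3. If the messenger arrives before 2, then $B$ attacks at 2. Otherwise $B$ attacks at 4. General $A$ does not know which will happen, and is safe either way. Given enough notice, the generals can continue: an acknowledgement lets $A$ move from an hour after $B$ to an hour before him, and so on. Each delivery gains an hour.

What does an hour cost when there are many generals, connected by roads of different lengths and by relay posts? We answer this in Section 8.

## 3 A model of a network with costs

A *network* is a finite connected undirected graph whose vertices are processors and whose links have positive costs. A message crosses one link in one direction and incurs the cost of that link, whatever its content. We fix a network, a group $G$ with $|G|\ge2$, and a nonempty set $I$ of processors. Each processor in $I$ has an input bit, and $\varphi$ is the fact that all inputs are 1. Any processor may take part in a protocol, whether or not it belongs to $G\cup I$.

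Time ranges over the nonnegative reals. All processors start at time 0 and have perfect clocks. Messages are sent and received at integer times. A processor's *history* at time $t$ consists of its input, the value $t$, and the messages it has sent or received before $t$, with the times of these events. A *protocol* determines from the history which finitely many messages to send and which other actions to take. It may depend on the network, on $G$ and on $I$.

Our results hold for each of two media.

- In the *asynchronous* medium, each message takes an arbitrary positive integer time to arrive.
- In the *lossy* medium, each message either takes one time unit or is lost.

The *system* of a protocol consists of its runs for all inputs and all behaviors of the medium. In the terminology of [HM90], the first medium gives a system with unbounded message delivery times, and the second a system in which communication is not guaranteed.

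We use the complete-history interpretation: $(r,t)\models K_i\psi$ if $\psi$ holds at every point at which $i$ has the same history as at $(r,t)$. We write $E\psi$ for $\bigwedge_{i\in G}K_i\psi$, and $E^k$ for the $k$-fold iterate of $E$.

Let $\epsilon>0$. As in [HM90], $E^\epsilon\psi$ holds at $(r,t)$ if there is a closed interval of length $\epsilon$ containing $t$ such that each member of $G$ knows $\psi$ at some time of the interval in $r$. The formula $C^\epsilon\psi$ is the greatest fixed point of $X\equiv E^\epsilon(\psi\wedge X)$. It therefore satisfies the *fixed point axiom*
$$C^\epsilon\psi\equiv E^\epsilon(\psi\wedge C^\epsilon\psi)$$
and the *induction rule*: if $\psi\supset E^\epsilon\psi$ holds at all points, then so does $\psi\supset C^\epsilon\psi$.

## 4 Knowledge and chains of messages

This section adapts the argument of [CM86] to processors with clocks.

A *chain* is a sequence of delivered messages, each sent by the recipient of the preceding one strictly after receiving it. A chain traces a walk in the network. We allow the empty chain at any processor. A walk *visits* $i_1,\dots,i_k$ if these processors occur on it in this order, where one occurrence may serve for consecutive equal terms.

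In a given run, call a message *relevant* to $(i,t)$ if it begins a chain whose last message is received by $i$ before $t$. Call a processor *heard* if it is $i$ or sends a relevant message.

**Lemma 1:** Let $r$ be a run, $i$ a processor, and $t\le\Omega$. There is a run $r'$ in which the messages received before $\Omega$ are exactly those relevant to $(i,t)$ in $r$, with the same times of sending and receipt, and in which $i$ has the same history at $t$ as in $r$. Heard processors have the same inputs in both runs. The other inputs of $r'$ may be chosen freely.

**Proof:** Let $u_i=t$. For each other heard processor $j$, let $u_j$ be the last time at which it sends a relevant message. In $r$, every message that a heard processor $j$ receives before $u_j$ is relevant.

Run the protocol from the chosen inputs. Deliver the relevant messages as in $r$, and lose all others or delay them beyond $\Omega$. By induction on integer times, each heard $j$ has the same history in both runs up to time $u_j$. Indeed, the messages it should receive are relevant, so their senders sent them by the induction hypothesis, and it receives no others. In particular all relevant messages are sent as in $r$, and the construction is well defined. ∎

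We call this operation *pruning at $(i,t)$ with horizon $\Omega$*. A pruning is *plain* if it preserves all inputs, and *resetting* if it sets the inputs of unheard processors to 0.

**Lemma 2:** For $1\le j\le m$, let $r_j$ be obtained from $r_{j-1}$ by pruning at $(i_j,t_j)$ with a common horizon $\Omega$.

(a) Every message received before $\Omega$ in $r_m$ begins a chain of $r_0$, completed before $t_1$, that visits $i_m,\dots,i_1$ after that first message.

(b) If the prunings are resetting and $s\in I$ has input 1 in $r_m$, then the messages received before $t_1$ in $r_0$ contain a chain from $s$ that visits $i_m,\dots,i_1$.

**Proof:** We use induction on $m$. For $m=1$, both parts restate the definitions. Let $m>1$. Messages received before $\Omega$ in $r_{m-1}$ occur at the same times in $r_0$.

In (a), the message begins a chain of $r_{m-1}$ that reaches $i_m$ before $t_m$. Apply the induction hypothesis to the last message of this chain, and concatenate.

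In (b), $s$ has input 1 in $r_{m-1}$ and is heard in the last pruning. If $s=i_m$, use the induction hypothesis for (b). Otherwise $s$ sends a message that is received before $\Omega$ in $r_m$, and (a) applies. ∎

A *schedule* is a finite sequence of directed links, and its cost is the sum of their costs. It has *depth $k$ from $I$* if, for all $s\in I$ and $i_1,\dots,i_k\in G$, some subsequence forms a walk from $s$ that visits $i_1,\dots,i_k$. We regard the messages received before a given time as a schedule, listing them in order of receipt and breaking ties arbitrarily. Every chain among them is then a subsequence.

## 5 Trees and sweeps

For a set $Q$ of processors, let $\sigma(Q)$ be the least cost of a tree in the network that contains $Q$.

Consider multigraphs formed from copies of links, each copy being paid for. A *trail* is a walk that repeats no edge of the multigraph. A *sweep from $p$ to $q$* is such a multigraph in which every member of $G$ lies on some trail from $p$ to $q$. Different members may use different trails, and $p=q$ is allowed. By Menger's theorem, $H$ is a sweep from $p$ to $q$ exactly when adding an edge $pq$ to $H$ puts $G\cup\{p,q\}$ in one 2-edge-connected component.

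Let $\lambda(p,q)$ be the least cost of a sweep from $p$ to $q$. For $k\ge1$, define
$$c_k(I,G)=\min_{p_0,\dots,p_{k-1}}\Big[\sigma(I\cup\{p_0\})+\sum_{j=1}^{k-1}\lambda(p_{j-1},p_j)+\sigma(G\cup\{p_{k-1}\})\Big],$$
where the $p_j$ range over all processors. This will turn out to be the cost of $E^k\varphi$.

To turn a sweep into a protocol we must direct and order its edges. A *diagram* is a finite directed acyclic graph whose nodes are owned by processors. Each arc joins either two nodes with the same owner, in which case it is free, or nodes with adjacent owners, in which case it has the cost of their link. We write $x\preceq y$, and say that $x$ *precedes* $y$, if there is a directed path, possibly trivial, from $x$ to $y$. The following is an ear construction of the kind used by Robbins [Rob39].

**Lemma 3:** For all $p,q$ there is a diagram of cost at most $\lambda(p,q)$, with a first node owned by $p$ and a last node owned by $q$, such that every node lies on a directed path from the first to the last, and every member of $G$ owns a node.

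**Proof:** Take a cheapest sweep from $p$ to $q$. To *unroll* a trail, replace each visit to a processor $v$ by a free arc $v^-\to v^+$ on two new nodes, and join these arcs in the order of the trail. Begin by unrolling any trail from $p$ to $q$.

Let $Q$ be the current set of owners, and fix one arc $v^-\to v^+$ for each $v\in Q$. Suppose that $g\in G\setminus Q$. Take a trail from $p$ to $q$ through $g$, and consider its portion from the last visit to $Q$ before an occurrence of $g$ to the first visit after it. Let $x,y\in Q$ be the ends of this portion. Each of its edges has an end outside $Q$, so none has been used.

We cannot have both $y^+\preceq x^-$ and $x^+\preceq y^-$, as this would give a directed cycle. Reversing the portion if necessary, assume that $y^+\not\preceq x^-$. Unroll its interior and attach it as a directed path from $x^-$ to $y^+$. The result is acyclic, and every node still lies between the first and the last. Repeat until $G\subseteq Q$. ∎

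## 6 The lower bound

The definition of $c_k$ suggests that all information passes through one processor $p_j$ between consecutive levels. A general schedule has no such structure. For example, $u_1$ and $u_2$ can inform $w_1$ and $w_2$ by the four direct messages $u_i\to w_j$. The resulting 4-cycle does not even contain edge-disjoint paths joining $u_1$ to $u_2$ and $w_1$ to $w_2$. Nevertheless, the next lemma shows that such arrangements never save anything. In its statement, connectivity ignores the directions of arcs.

**Lemma 4:** Let $D$ be a finite directed acyclic graph with nonnegative arc costs. Let $U$ and $W$ be nonempty sets of nodes with $u\preceq w$ for all $u\in U$ and $w\in W$. Then $D$ has connected subgraphs $A\supseteq U$ and $B\supseteq W$ that share a node and satisfy
$$\mathrm{cost}(A)+\mathrm{cost}(B)\le\mathrm{cost}(D).$$

**Proof:** We construct candidates $A_\pi,B_\pi$ for each pair $\pi\in U\times W$. We then show that the arcs used twice for one pair are not used at all for another.

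Fix a linear order $<$ of the nodes in which all arcs go forward. Let $\pi=(u,w)$ and $J=\{x:u\preceq x\preceq w\}$. For $u'\in U$, let $\mathrm{in}(u')$ be the first node of $J$ reachable from $u'$. For $w'\in W$, let $\mathrm{out}(w')$ be the last node of $J$ from which $w'$ is reachable. These nodes exist because $u'\preceq w$ and $u\preceq w'$.

Form $B_\pi$ by choosing, for each $w'\in W$, two directed paths from $\mathrm{out}(w')$: an *exit path* to $w'$ and an *inner path* to $w$. Form $A_\pi$ by choosing, for each $u'\in U$, two directed paths to $\mathrm{in}(u')$: an *entry path* from $u'$ and an *inner path* from $u$. Finally, follow a directed path from $u$ to $w$ until it first meets $B_\pi$, and add this *joining path* to $A_\pi$.

The two subgraphs are connected, contain $U$ and $W$ respectively, and share a node. Moreover,
$$x\preceq w\ \text{ for every node }x\text{ of }A_\pi,\qquad u\preceq x\ \text{ for every node }x\text{ of }B_\pi.\tag{1}$$

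Choose $u^*\in U$ with $\mathrm{in}(u^*)$ as late as possible, and $w^*\in W$ with $\mathrm{out}(w^*)$ as early as possible. Put $\pi^*=(u^*,w^*)$.

Suppose that an arc $x\to y$ belongs to both $A_\pi$ and $B_\pi$. By (1), both its ends are in $J$. An entry path meets $J$ only at its last node, an exit path meets $J$ only at its first node, and the joining path has no arc in $B_\pi$. So the arc lies on an inner path of each subgraph, and hence
$$\mathrm{out}(w^*)\le x<y\le\mathrm{in}(u^*).$$
Since $x\in J$ comes before $\mathrm{in}(u^*)$, we have $u^*\not\preceq x$. Since $y\in J$ comes after $\mathrm{out}(w^*)$, we have $y\not\preceq w^*$. By (1) applied to $\pi^*$, the arc belongs to neither $B_{\pi^*}$ nor $A_{\pi^*}$.

Let $b(\pi)$ be the cost of the arcs in both $A_\pi$ and $B_\pi$, and $n(\pi)$ the cost of the arcs in neither. We have shown that $n(\pi^*)\ge b(\pi)$. Choose $\pi$ to maximize $b$. Then $n(\pi^*)\ge b(\pi^*)$, so
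$$\mathrm{cost}(A_{\pi^*})+\mathrm{cost}(B_{\pi^*})=\mathrm{cost}(D)+b(\pi^*)-n(\pi^*)\le\mathrm{cost}(D).\qquad∎$$

We now apply this lemma once per level, taking care to charge no message to two levels.

**Proposition 5:** For $k\ge1$, every schedule of depth $k$ from $I$ costs at least $c_k(I,G)$.

**Proof:** Let the schedule have $N$ messages. Form a diagram $D$ in which each processor $v$ owns nodes $(v,0),\dots,(v,N)$, joined in this order by free arcs. If the $m$th message goes from $v$ to $v'$, add the arc $(v,m-1)\to(v',m)$. The diagram has the same cost as the schedule. Replacing nodes by their owners and dropping free arcs turns a subgraph of $D$ into a multigraph of the same cost. This preserves connectedness and takes trails to trails.

For $0\le j\le k-1$, let $X_j$ be the set of nodes $x$ such that, for all $s\in I$ and $i_1,\dots,i_j\in G$, some directed path from $(s,0)$ to $x$ visits $i_1,\dots,i_j$. Each $X_j$ is closed under following arcs, and $X_0\supseteq\dots\supseteq X_{k-1}$. Since the schedule has depth $k$, we have $(g,N)\in X_{k-1}$ for all $g\in G$. Let $X_{-1}$ be the set of all nodes. For $1\le j\le k-1$, put
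$$Z_j=\{z\in X_{j-1}: z\preceq x\text{ for all }x\in X_j\}.$$

*Every $g\in G$ owns a node of $Z_j$.* Let $(g,m)$ be its first node in $X_{j-1}$. There are $s,i_1,\dots,i_{j-1}$ for which no path from $(s,0)$ visiting $i_1,\dots,i_{j-1}$ ends at a node $(g,m')$ with $m'<m$. This is trivial if $m=0$, and otherwise follows from $(g,m-1)\notin X_{j-1}$. Any $x\in X_j$ is reached by a path from $(s,0)$ that visits $i_1,\dots,i_{j-1},g$. This path passes through some $(g,m')$ with $m'\ge m$. Thus $(g,m)\preceq x$, and so $(g,m)\in Z_j$.

Let $W_j$ be the set of $\preceq$-minimal nodes of $X_j$. Let $U_0=I\times\{0\}$, and for $j\ge1$ let $U_j$ be the set of $\preceq$-maximal nodes of $Z_j$. Every node of $U_j$ precedes every node of $W_j$. Let $L_j$ be the union of all directed paths from $U_j$ to $W_j$. Write $D[Y]$ for the subgraph induced by a set $Y$.

*The subgraphs*
$$L_0,\ D[Z_1],\ L_1,\ \dots,\ D[Z_{k-1}],\ L_{k-1},\ D[X_{k-1}]\tag{2}$$
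*are arc-disjoint.* The tail of an arc of $L_j$ is reachable from $U_j\subseteq X_{j-1}$ and strictly precedes a minimal node of $X_j$. It therefore lies in $X_{j-1}\setminus X_j$. The tail of an arc of $D[Z_j]$ lies there too, because it strictly precedes all of $X_j$. Arcs of $D[X_{k-1}]$ have their tails in $X_{k-1}$. So only $L_j$ and $D[Z_j]$ could share an arc. But the head of an arc of $L_j$ strictly follows a maximal node of $Z_j$, and is thus outside $Z_j$.

Apply Lemma 4 to each $L_j$. We obtain connected subgraphs $A_j\supseteq U_j$ and $B_j\supseteq W_j$ of $L_j$, with a common node $z_j$, whose costs sum to at most that of $L_j$. Let $p_j$ be the owner of $z_j$. Regrouping the terms of (2) gives
$$\mathrm{cost}(D)\ge\mathrm{cost}(A_0)+\sum_{j=1}^{k-1}\mathrm{cost}\big(B_{j-1}\cup D[Z_j]\cup A_j\big)+\mathrm{cost}\big(B_{k-1}\cup D[X_{k-1}]\big).$$

The first term is at least $\sigma(I\cup\{p_0\})$. Every node of $X_{k-1}$ is reachable from $W_{k-1}$ within $X_{k-1}$, so the last subgraph is connected. Its cost is therefore at least $\sigma(G\cup\{p_{k-1}\})$.

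For the $j$th middle term, let $g\in G$ own $z\in Z_j$. Choose $w\in W_{j-1}$ and $u\in U_j$ with $w\preceq z\preceq u$. All nodes between $w$ and $u$ belong to $Z_j$. Go from $z_{j-1}$ to $w$ by a path in $B_{j-1}$, then through $z$ to $u$ by a directed path in $D[Z_j]$, and then to $z_j$ by a path in $A_j$. The three paths are arc-disjoint, so they form a trail. Hence the subgraph yields a sweep from $p_{j-1}$ to $p_j$, and costs at least $\lambda(p_{j-1},p_j)$. Adding these bounds completes the proof. ∎

## 7 Attaining nested knowledge

We can now prove our main result.

**Theorem 6:** In the model of Section 3, the following hold for every $k\ge1$.

(a) For every protocol, if $(r,t)\models E^k\varphi$, then the messages received before $t$ in $r$ cost at least $c_k(I,G)$.

(b) Some protocol spends at most $c_k(I,G)$ in every run, and attains $E^k\varphi$ in every run in which $\varphi$ holds and no message is lost.

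**Proof:** For (a), fix $i_1,\dots,i_k\in G$. Starting from $r_0=r$, apply resetting prunings at $(i_1,t),\dots,(i_k,t)$ with horizon $t$. Processor $i_j$ has the same history at $(r_{j-1},t)$ and $(r_j,t)$, so by induction $(r_j,t)\models E^{k-j}\varphi$. Thus all inputs of $r_k$ are 1. Since the sequence was arbitrary, Lemma 2(b) shows that the messages received before $t$ in $r$ have depth $k$ from $I$. Now apply Proposition 5.

For (b), take $p_0,\dots,p_{k-1}$ attaining the minimum. Concatenate the following diagrams, identifying the last node of each with the first node of the next:

- stage 0, a cheapest tree containing $I\cup\{p_0\}$, directed towards $p_0$;
- stages $j=1,\dots,k-1$, the diagrams of Lemma 3 from $p_{j-1}$ to $p_j$;
- stage $k$, a cheapest tree containing $G\cup\{p_{k-1}\}$, directed away from $p_{k-1}$.

A node *fires* at the first integer time at which the tails of its incoming free arcs have fired and its owner's history contains a message for each of its other incoming arcs. The stage 0 node of a processor in $I$ also requires that its input be 1. On firing, a node sends a message along each outgoing arc that is not free, naming that arc. The cost is at most $c_k(I,G)$, and a node fires only if all nodes preceding it have fired.

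In each of the stages $1,\dots,k$, mark one node of each member $g$. Let $\ell_g$ count the stages in which the marked node of $g$ has fired. This counter is nondecreasing and is determined by the history of $g$. At every point,
$$\ell_g\ge1\text{ implies }\varphi,\qquad\text{and}\qquad\ell_{g'}\ge\ell_g-1\ \text{ for all }g,g'\in G.\tag{3}$$
By induction on $j\ge1$, it follows that $\ell_g\ge j$ implies $K_gE^{j-1}\varphi$. If $\varphi$ holds and no message is lost, all counters reach $k$, and then $E^k\varphi$ holds. ∎

The formula simplifies when the fact is initially distributed among the members themselves. Write $\sigma=\sigma(G)$ and $\lambda=\min_{p,q}\lambda(p,q)$.

**Corollary 7:** If $I=G$, then the least cost of attaining $E^k\varphi$ is
$$c_k(G,G)=2\sigma+(k-1)\lambda.$$

**Proof:** The expression defining $c_k(G,G)$ is at least this, term by term. For equality, take a sweep $H$ from $p$ to $q$ of cost $\lambda$, which we may assume connected. Its 2-edge-connected components and its bridges form a tree. The components that meet $G$ lie on the path of this tree from the component of $p$ to that of $q$. Choose members $p'$ and $q'$ of $G$ in the first and the last of them. Adding the edge $p'q'$ merges all these components, so $H$ is also a sweep from $p'$ to $q'$. Now let $p_0,\dots,p_{k-1}$ alternate between $p'$ and $q'$. ∎

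We always have $\sigma\le\lambda\le2\sigma$, since a sweep connects $G$ and a doubled tree is a sweep. For a group of two, $\lambda$ is the distance between its members. In a tree network, $\lambda$ is $2\sigma$ minus the greatest distance between two members.

Suppose that costs are 1 and $G$ consists of all $n$ processors. A sweep with $n-1$ edges is then precisely a Hamiltonian path. So for $k\ge2$, the bound $(k+1)(n-1)$ of [CHM+16] is attained in an undirected network only if it has such a path. It also follows that computing $\lambda$ is NP-hard.

One might guess that a single messenger, walking back and forth along a shortest route through the group, is always optimal. Appendix A shows that he can pay a factor arbitrarily close to $4/3$ too much.

## 8 The impatient generals revisited

Fix a default time $T$. An *early attack protocol* is one satisfying the following two conditions in every run.

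1. Each member of $G$ attacks exactly once, and the attack times differ by at most $\epsilon$.
2. If some input is 0, then all members attack at time $T$.

**Theorem 8:** Let $k\ge1$.

(a) If all members attack before $T-(k-1)\epsilon$ in a run of an early attack protocol, then the messages received before the last attack cost at least $c_k(I,G)$.

(b) For all sufficiently large $T$, there is an early attack protocol that spends at most $c_k(I,G)$ in every run, and in which all members attack at $T-k\epsilon$ when $\varphi$ holds and every message takes one time unit.

**Proof:** For (a), let $r_0$ be the run, and fix $i_1,\dots,i_k\in G$. Let $t_j$ be the attack time of $i_j$ in $r_{j-1}$, and obtain $r_j$ by a resetting pruning at $(i_j,t_j)$ with horizon $T$. Processor $i_j$ still attacks at $t_j$ in $r_j$, so $t_{j+1}\le t_j+\epsilon$. Inductively, every $t_j$ is less than $T$. Thus someone attacks before $T$ in $r_k$, and all inputs of $r_k$ are 1. Lemma 2(b) and Proposition 5 give the bound.

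For (b), run the protocol of Theorem 6(b). Member $g$ attacks at the first time of the form $T-j\epsilon$, with $0\le j\le k$, at which $\ell_g\ge j$. Everyone attacks by time $T$. If the first attack is at $T-j\epsilon$ with $j\ge1$, then by (3) all counters are already at least $j-1$, so everyone attacks by $T-(j-1)\epsilon$. If an input is 0, all counters stay at 0. Finally, if $\varphi$ holds and all delays are 1, the counters reach $k$ at a time independent of $T$. This time precedes $T-k\epsilon$ when $T$ is large. ∎

## 9 ε-common knowledge revisited

Theorem 11 of [HM90] concerns a system with unbounded delivery times and a group of at least two processors. Its hypothesis is that $C^\epsilon\psi$ fails at $(r^-,t)$ for some run $r^-$ with no deliveries in $[0,t+\epsilon)$. Its conclusion is that $C^\epsilon\psi$ fails at time $t$ in every run with the same initial configuration and clock readings. The impatient generals contradict this.

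**Proposition 9:** For $\epsilon=1$, there are a two-processor asynchronous system, a fact $\psi$, and runs $r,r^-$ with the same inputs, such that nothing is delivered in $r^-$ during $[0,3)$, and $C^\epsilon\psi$ holds at $(r,2)$ but not at $(r^-,2)$.

**Proof:** Let $G=\{A,B\}$ and $I=\{A\}$. On input 1, $A$ sends a message at time 0 and attacks at 3. On input 0, it sends nothing and attacks at 4. Processor $B$ attacks at 2 if the message has arrived before then, and at 4 otherwise. Let $\psi$ say that someone has attacked at or before the present time.

In every run the attacks are at most one unit apart. So if $\psi$ holds at time $t$, both processors know it at $t+1$. By the induction rule, $\psi\supset C^\epsilon\psi$ holds at all points.

Let $r$ and $r^-$ have input 1, with delivery at times 1 and 5 respectively. Then $\psi$, and hence $C^\epsilon\psi$, holds at $(r,2)$. Through time 3, $B$ has the same history in $r^-$ as in the run with input 0, where $\psi$ is false until 4. So $E^\epsilon\psi$, and hence $C^\epsilon\psi$, fails at $(r^-,2)$. ∎

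The proof sketched in [HM90] removes messages one at a time. The difficulty is that each use of the fixed point axiom may shift the time by $\epsilon$. Our lower bound determines how far these shifts can add up.

**Theorem 10:** In the model of Section 3, let $k\ge1$ and $c=2\sigma+(k-1)\lambda$.

(a) For any protocol and fact $\psi$, suppose that $(r,t)\models C^\epsilon\psi$ and that the messages received before $t+\epsilon$ in $r$ cost at most $c$. Let $r^-$ have the same inputs as $r$ and no deliveries before $t+(k+2)\epsilon$. Then $(r^-,t')\models C^\epsilon\psi$ for some $t'$ with $|t'-t|\le(k+1)\epsilon$.

(b) For every network and group, with $I=G$, there are a protocol and $\psi,r,r^-,t$ satisfying these hypotheses for which $C^\epsilon\psi$ fails in $r^-$ at all times before $t+k\epsilon$.

**Proof:** For (a), put $\Omega=t+(k+2)\epsilon$ and $(r_0,t_0)=(r,t)$. Fix $i_1,\dots,i_{k+1}\in G$. Suppose that $C^\epsilon\psi$ holds at $(r_{j-1},t_{j-1})$. By the fixed point axiom, $i_j$ knows $C^\epsilon\psi$ in $r_{j-1}$ at some time $t_j$ with $|t_j-t_{j-1}|\le\epsilon$. Obtain $r_j$ by a plain pruning at $(i_j,t_j)$ with horizon $\Omega$. Then $C^\epsilon\psi$ holds at $(r_j,t_j)$.

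Suppose that for every choice of $i_1,\dots,i_{k+1}$, some message is received before $\Omega$ in $r_{k+1}$. Let $M$ be the schedule of messages received before $t+\epsilon$ in $r$. By Lemma 2(a), for every choice, $M$ contains a chain that visits $i_{k+1},\dots,i_1$ after its first message. Hence $M$ has depth $k$ from $G$ even when the first message of $M$ is deleted. That message has positive cost, so by Proposition 5 and Corollary 7, $M$ costs more than $c$. This is a contradiction.

So for some choice, nothing is received before $\Omega$ in $r_{k+1}$. Put $t'=t_{k+1}$, so that $|t'-t|\le(k+1)\epsilon$. The runs $r_{k+1}$ and $r^-$ have the same histories through time $\Omega\ge t'+\epsilon$. By the fixed point axiom, these histories determine whether $C^\epsilon\psi$ holds at $t'$. Thus it holds at $(r^-,t')$.

For (b), use the protocol of Theorem 8(b) with $T$ large, and let $\psi$ say that some member has attacked. As in Proposition 9, $\psi\supset C^\epsilon\psi$ holds at all points. Let $r$ be the run with all inputs 1 and all delays 1. Every member attacks at $T-k\epsilon$, and at that time knows $\psi\wedge C^\epsilon\psi$. So $C^\epsilon\psi$ holds at $t=T-(k+1)\epsilon$.

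Let $r^-$ have the same inputs and no deliveries before $T+\epsilon$. Since $|G|\ge2$, stage 0 cannot finish without a delivery, so everyone attacks at $T$. Hence $C^\epsilon\psi$ fails in $r^-$ before $T-\epsilon=t+k\epsilon$. ∎

Part (a) preserves the qualitative lesson of [HM90]: if $\epsilon$-common knowledge of a fact would never arise in the absence of deliveries, then communication over these media cannot create it.

## 10 Conclusions

Over asynchronous or lossy links with symmetric costs, a level of nested knowledge and an $\epsilon$ of earlier coordination have the same price, that of one sweep. Given the network, the optimal protocols are simple, and their messages carry only the names of arcs.

Symmetry of the costs is essential to our argument, because Lemma 4 produces undirected trees. In the 4-cycle of Section 6, make the four reverse directions very expensive. Then every schedule that passes all information through one processor is far from optimal. We do not know a comparable formula for asymmetric costs. We have also ignored the running time of a sweep, and the tradeoff between time and cost per level remains open.

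## Appendix A

Here we justify the claim about a single messenger made in Section 7.

**Proposition 11:** For every $\delta>0$ there is a network with unit costs, with $I=G$ the set of all processors, in which every schedule of depth $k$ that forms a single walk costs at least $(4/3-\delta)k\lambda$.

**Proof:** Take a 2-edge-connected cubic graph on $m$ vertices, and replace each edge by a *thread*, a path of $d\ge2$ links. The network is itself a sweep, so $\lambda\le3md/2$.

A walk of depth $k$ visits every sequence of $k$ processors. Choose $i_1$ to be the last processor to make its first appearance, $i_2$ the last to appear from that position on, and so forth. If some processor failed to appear at one of these steps, choosing it would give a sequence that is not visited. So the walk contains $k$ consecutive segments, each meeting every processor.

Such a segment omits at most one link of each thread. If neither end of the segment is interior to a thread, then the links of that thread are all traversed with the same parity. At least $m-4$ branch vertices are neither an end of the segment nor incident with a thread that has an end of the segment in its interior. Each of them has even degree in the segment, so one of its three threads has even parity.

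There are thus at least $(m-4)/2$ threads costing at least $2(d-1)$, and every other thread costs at least $d-1$. The segment therefore costs at least $(2m-2)(d-1)$. The ratio of this quantity to $3md/2$ tends to $4/3$ as $m$ and $d$ grow. ∎
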